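\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Sharp Sup-Norm Estimation on Manifolds]
{Sharp Sup-Norm Estimation on Manifolds via Two Finite-Sample Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bubenik, Carlsson, Kim and Luo on
the exact minimax sup-norm risk for H\"older regression on a compact
Riemannian manifold. The upper and lower bounds come from two elementary
inequalities, valid for every sample size on every metric space, in which
the design enters through a single sum of squares. The bias and the
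variance of the estimator are never evaluated, and the sharp constant comes
from one integral. The lower bound holds for all designs. The upper bound
uses one side of one of the Riemann sum approximations on which the
original proof relies. The bound on the bottleneck risk of the estimated
persistence diagram follows.
\end{abstract}

\maketitle

\section{Introduction}

The persistence diagram of a function records how the topology of its
sublevel sets changes with the level. When the function is observed with
noise, one can estimate it first and then take the diagram of the
estimate. The error in the diagram is at most the uniform error in the
function, so one is led to ask how small the uniform error can be made.

For H\"older functions of exponent at most one on an interval, Korostelev
\cite{Ko} found the answer, including the constant. Donoho \cite{Do}
explained the constant through optimal recovery and treated higher
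smoothness. There are versions for the sphere \cite{Kl}, for densities
\cite{KN}, for anisotropic classes \cite{Be1} and for random designs
\cite{Be2,Ga}. Bubenik, Carlsson, Kim and Luo \cite{BCKL} gave the version
for compact Riemannian manifolds and applied it to persistence diagrams.
Their theorem is the subject of this paper.

The usual proof of the upper bound, as found in \cite{BCKL} or \cite{Ga},
has three parts. One finds the sharp asymptotics of the bias, then those
of the largest stochastic error, and finally one proves a moment bound in
order to pass from probabilities to risks. Our point is that the bias and
the noise are easier to handle together, before any limit is taken. If the
kernel gives an observation the weight $k>0$, then in suitable units the
H\"older condition bounds its bias by $1-k$. From $k(1-k)+k^2=k$ it follows
that the total error is at most a convex combination of $1$ and the modulus
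of one Gaussian variable. A single exponential moment then bounds the risk.
The variance of the same variable governs the lower bound, which we get
from a pointwise bound on a likelihood ratio and Markov's inequality.

The paper is arranged as follows. Section \ref{sec.top} recalls the one
topological fact that we need, and Section \ref{sec.reg} describes the
model, the design and the estimator. The results are stated in Section
\ref{sec.main}. Section \ref{sec.disc} compares their hypotheses and proofs
with those of \cite{BCKL}. The complete proofs are in Section
\ref{sec.proofs}, and an appendix gives examples of designs.

\section{Topological Preliminaries}\label{sec.top}

Fix a homological degree and a field of coefficients. A real function $f$
on a topological space will be called tame if, for all $r<s$, the inclusion
$\{f\le r\}\subset\{f\le s\}$ induces a map of finite rank in homology.
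This notion, called q-tameness in \cite{CSGO}, includes the tame functions
of \cite{BCKL}. A tame function has a persistence diagram $\D(f)$, and
diagrams are compared in the bottleneck distance $d_B$. The stability
theorem \cite{CEH}, in the form \cite{CSGO} that does not require
continuity, says that
\begin{equation}\label{stab}
d_B(\D(f),\D(g))\le\|f-g\|_\infty
\end{equation}
for all tame $f$ and $g$. It is used only in Corollary \ref{cor.top}.

\section{Nonparametric regression on manifolds}\label{sec.reg}

Let $\M$ be a compact Riemannian manifold of dimension $d\ge1$, without
boundary. Write $\rho$ for its geodesic distance, $B_z(r)$ for the closed
ball of radius $r$ about $z$, and $\mu$ for the volume measure normalized
to have mass one. We observe
\[
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
\]
The design points $x_i\in\M$ are deterministic and may depend on $n$, and
the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables with
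$\sigma>0$. For given $0<\beta\le1$ and $L>0$, the unknown function lies in
\[
\Lambda=\{f:\M\to\R \;:\; |f(x)-f(z)|\le L\rho(x,z)^\beta
\text{ for all }x,z\}.
\]
Let $w:[0,\infty)\to[0,\infty)$ be continuous, non-decreasing and of at
most polynomial growth, with $w(0)=0$. The minimax risk is
\[
r_n(w,\beta,L)=\inf_{\tilde f}\sup_{f\in\Lambda}
\E\, w\bigl(\psi_n^{-1}\|\tilde f-f\|_\infty\bigr),
\qquad
\psi_n=\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+d)},
\]
where $\tilde f$ ranges over all estimators. Its limit involves the
constant
\begin{equation}\label{C0}
C_0=L^{d/(2\beta+d)}
\left(\frac{\sigma^2\vol(\M)\,(\beta+d)\,d^2}
{\vol(\mathbb S^{d-1})\,\beta^2}\right)^{\beta/(2\beta+d)}.
\end{equation}

\subsection{Scales and designs}
Define a height, a bandwidth and a logarithmic scale by
\[
a=C_0\psi_n,\qquad h=(a/L)^{1/\beta},\qquad
\ell=\log(h^{-d})\sim\frac{d\log n}{2\beta+d}.
\]
We take $n$ so large that $\ell\ge1$. Since $\beta\le1$, the function
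$\Delta=(\rho/h)^\beta$ is a metric, and $f\in\Lambda$ if and only if
\begin{equation}\label{lip}
|f(x)-f(z)|\le a\,\Delta(x,z)\quad\text{for all }x,z.
\end{equation}
Put
\[
K_z(x)=\bigl(1-\Delta(x,z)\bigr)_+,\qquad
I(z)=\frac{a^2}{\sigma^2}\sum_{i=1}^nK_z(x_i)^2 .
\]
Thus $I(z)$ is the squared signal-to-noise ratio of the bump $aK_z$.

From geometry we need only that, uniformly in $z$ as $r\to0$,
\begin{equation}\label{ball}
\mu(B_z(r))\sim\gamma r^d,\qquad
\gamma=\frac{\vol(\mathbb S^{d-1})}{d\,\vol(\M)}.
\end{equation}
Indeed, by compactness the injectivity radius is positive and the volume
density in normal coordinates is $1+O(r^2)$, uniformly in the center. The
next lemma, proved in Section \ref{ssec.upper}, lists two consequences. A
set is $r$-separated if its points are at mutual $\rho$-distance at least
$r$.

\begin{lemma}\label{lem.geo}
{\rm(i)} Uniformly in $z$, we have
$na^2\sigma^{-2}\int K_z^2\,d\mu\sim2\ell$. Consequently
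$\int I\,d\mu\sim2\ell$ for every sequence of designs.

{\rm(ii)} Let $r>0$ and a Borel set $G\subset\M$ depend on $n$, with
$\log r\sim\log h$ and $\liminf\mu(G)>0$. Then a maximal $r$-separated
subset of $G$ has $e^{(1+o(1))\ell}$ points.
\end{lemma}

For the upper bound the design must be evenly spread. We require that,
uniformly in $z$,
\begin{equation}\label{design}
\frac1n\sum_{i=1}^nK_z(x_i)^2\ge(1-o(1))\int K_z^2\,d\mu .
\end{equation}
By Lemma \ref{lem.geo}(i), this says that $I(z)\ge(2-o(1))\ell$. Regular
grids satisfy \eqref{design}, and every $\M$ carries designs that do; see
Appendix \ref{app}.

\subsection{The estimator}
Choose nodes $z_1,\dots,z_m\in\M$ and a partition of $\M$ into cells
$A_1,\dots,A_m$ such that
\begin{equation}\label{nodes}
m\le e^{(1+o(1))\ell},\qquad
\Delta(x,z_j)\le\delta_n\quad\text{for }x\in A_j .
\end{equation}
We call $\delta_n$ the mesh. It can be made to tend to zero: by Lemma
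\ref{lem.geo}(ii), a maximal $(h/\ell)$-separated subset of $\M$ and its
Voronoi cells satisfy \eqref{nodes} with $\delta_n=\ell^{-\beta}$. The
estimator is that of \cite{BCKL}, where $1/h$ is denoted by $\kappa$:
\begin{equation}\label{est}
\hat f(x)=\frac{\sum_iK_{z_j}(x_i)\,y_i}{\sum_iK_{z_j}(x_i)}
\qquad\text{for }x\in A_j .
\end{equation}
Under \eqref{design} the denominators are positive for large $n$. In all
that follows, it is enough that \eqref{design} hold uniformly over the
nodes.

\section{Main Results}\label{sec.main}

We begin with the risk of the estimator \eqref{est}.

\begin{theorem}\label{thm.upper}
Assume \eqref{design} and \eqref{nodes}. If $\delta$ is a constant and
$\delta_n\le\delta$ for all large $n$, then
\[
\limsup_{n\to\infty}\,\sup_{f\in\Lambda}
\E\,w\bigl(\psi_n^{-1}\|\hat f-f\|_\infty\bigr)
\le w\bigl((1+\delta)C_0\bigr).
\]
If $\delta_n\to0$, the left side is at most $w(C_0)$.
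\end{theorem}

Neither another estimator nor another design can do better.

\begin{theorem}\label{thm.main}
For every sequence of designs, $\liminf r_n(w,\beta,L)\ge w(C_0)$. If
\eqref{design} holds, even if only on nodes satisfying \eqref{nodes} with
$\delta_n\to0$, then
\[
\lim_{n\to\infty}r_n(w,\beta,L)=w(C_0).
\]
\end{theorem}

Taking $w(u)=u$ in both theorems gives the following.

\begin{corollary}\label{cor.mean}
Assume \eqref{design} and \eqref{nodes}, with $\delta_n\to0$. Then
\[
\sup_{f\in\Lambda}\E\|\hat f-f\|_\infty\sim
C_0\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+d)}.
\]
\end{corollary}

By \eqref{stab}, the upper bound passes to persistence diagrams. Write
$\Lambda_t$ for the set of tame members of $\Lambda$.

\begin{corollary}\label{cor.top}
If in addition $\hat f$ is tame, so that its diagram is defined, then
\[
\sup_{f\in\Lambda_t}\E\,d_B\bigl(\D(\hat f),\D(f)\bigr)
\le(C_0+o(1))\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+d)}.
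\]
\end{corollary}

Tameness of $\hat f$ can always be arranged. Triangulate $\M$ by simplices
of $\Delta$-diameter at most $\delta_n$, and reassign each open simplex to
one cell that it meets. This at most doubles the mesh. Each sublevel set of
$\hat f$ is then a finite union of open simplices, and so has
finite-dimensional homology.

\section{Discussion}\label{sec.disc}

The four statements above correspond to Theorems 4.1 and 4.2 and
Corollaries 4.3 and 4.4 of \cite{BCKL}. We have made explicit two
conditions that are used in the proof there. Neither can simply be omitted.

The first is \eqref{design}. The stated assumption in \cite{BCKL} is that
the nodes form an asymptotically equidistant subset of the design, which is
a condition on nearest-neighbor distances. The variance calculation in
\cite[Section 6.1]{BCKL} then replaces both $\sum_iK_z(x_i)$ and
$\sum_iK_z(x_i)^2$, at the nodes, by the corresponding integrals. Condition
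\eqref{design} is one side of the second replacement. Nearest-neighbor
distances alone do not suffice. On a circle of length one, space the design
equally along an arc $J$ of length $1-1/\log n$. These distances are then
asymptotic to $1/n$, and to $1/m$ for a suitable subset of any size
$m=o(n)$ with $m\to\infty$. Yet the functions $\pm L\rho(\cdot,J)^\beta$
belong to $\Lambda$, vanish on the design and have norm
$L(2\log n)^{-\beta}$. Hence $r_n\to\infty$ for $w(u)=u$.

The second is $\delta_n\to0$. In \cite{BCKL} the number of cells is a
constant times $(\delta\psi_n)^{-d/\beta}$ for a fixed $\delta>0$, and the
proof ends, as ours does, with $w((1+\delta)C_0)$. The bound $w(C_0)$
cannot hold for every fixed $\delta$. On the same circle some cell has
length at least $1/m$, and a suitable function $L\rho(\cdot,z)^\beta$
oscillates on it by at least $L(2m)^{-\beta}$. This exceeds $4C_0\psi_n$
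when $\delta$ is large, whereas $\hat f$ is constant on the cell.

As for the proofs, Lemma \ref{lem.up} below takes the place of the variance
calculation and the bias lemma of \cite{BCKL}. The normalizing sum
$\sum_iK_z(x_i)$ cancels, so it never has to be approximated. Because the
inequality holds for every outcome and its right side does not involve $f$,
the deviation bound and the uniform integrability argument merge into one
step. Lemma \ref{lem.low} takes the place of the reduction to a complete
class of estimators and of the minimax theorem for a bounded normal mean
vector, both of which are invoked without proof in \cite{BCKL}. The two
bounds use the same bandwidth and the same integral. The argument depends
on $\beta\le1$, which is the range of \cite{BCKL}, and we make no claim
about the smoother classes of \cite{Do,Ga}.

\section{Proofs}\label{sec.proofs}

The kernel, the use of a grid of nodes and the family of disjoint bumps go
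back to Korostelev \cite{Ko}, and were carried to spheres and manifolds in
\cite{Kl,BCKL}. The principle that the best kernel is proportional to the
least favorable bump, so that bias and noise add up to its height, is from
Donoho \cite{Do}; see also \cite[Section 4.4]{Du}. Lemma \ref{lem.up} is a
pathwise, finite-sample form of that principle. Working with exact design
weights is familiar from estimation at a single point \cite{SY,AK}. Lemma
\ref{lem.low} is the classical maximum likelihood bound for testing
finitely many hypotheses, applied to Korostelev's bumps.

\subsection{The upper bound}\label{ssec.upper}
We start with the geometric lemma.

\begin{proof}[Proof of Lemma \ref{lem.geo}]
(i) We have
$K_z^2=\int_0^1 2\beta u^{\beta-1}(1-u^\beta)\,\mathbf 1_{B_z(uh)}\,du$.
So by \eqref{ball}, uniformly in $z$,
\[
\int K_z^2\,d\mu\sim\gamma h^d\int_0^12\beta u^{\beta+d-1}(1-u^\beta)\,du
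=\frac{2\beta^2\gamma h^d}{(\beta+d)(2\beta+d)} .
\]
Definition \eqref{C0} says that
$na^2\sigma^{-2}\gamma h^d=\beta^{-2}(\beta+d)\,d\log n$, which gives the
first claim. The second follows because $K_z(x_i)=K_{x_i}(z)$.

(ii) The balls of radius $r/3$ about the points are disjoint, and those of
radius $r$ cover $G$. By \eqref{ball}, the number of points lies between
two positive constant multiples of $r^{-d}=e^{(1+o(1))\ell}$.
\end{proof}

Here is the first finite-sample inequality.

\begin{lemma}\label{lem.up}
Let $I(z)>0$, write $k_i=K_z(x_i)$, and put
$\xi_z=\sum_ik_i\varepsilon_i\big/\bigl(a\sum_ik_i^2\bigr)$, a centered
normal variable of variance $1/I(z)$. For every $f\in\Lambda$,
\[
\left|\frac{\sum_ik_iy_i}{\sum_ik_i}-f(z)\right|\le a\max(1,|\xi_z|).
\]
\end{lemma}

\begin{proof}
If $k_i>0$, then $|f(x_i)-f(z)|\le a(1-k_i)$ by \eqref{lip}. Since
$0\le k_i\le1$,
\begin{align*}
\Bigl|\sum_ik_i\bigl(y_i-f(z)\bigr)\Bigr|
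&\le a\sum_ik_i(1-k_i)+a|\xi_z|\sum_ik_i^2\\
&\le a\max(1,|\xi_z|)\sum_ik_i. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
On $A_j$ we have $|f-f(z_j)|\le a\delta$, so Lemma \ref{lem.up} gives
\[
\psi_n^{-1}\|\hat f-f\|_\infty
\le C_0\bigl(\delta+\max(1,|\xi_{z_1}|,\dots,|\xi_{z_m}|)\bigr).
\]
Put $W(u)=w(C_0(\delta+u))$ and fix $t>1$. By the growth condition there is
a constant $C$ with $W(u)\le Ce^{u-t}\le Ce^{2\ell(u-t)}$ for all $u\ge t$.
Whether or not the maximum above exceeds $t$, it follows that
\[
w\bigl(\psi_n^{-1}\|\hat f-f\|_\infty\bigr)
\le W(t)+C\sum_{j=1}^me^{2\ell(|\xi_{z_j}|-t)}.
\]
The right side does not depend on $f$. By \eqref{design}, uniformly in $j$,
\[
\E\,e^{2\ell|\xi_{z_j}|}\le2e^{2\ell^2/I(z_j)}\le e^{(1+o(1))\ell}.
\]
As $m\le e^{(1+o(1))\ell}$, the sum has expectation at most
$e^{(2-2t+o(1))\ell}$, which tends to zero. Letting $t\downarrow1$ proves
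the first assertion. If $\delta_n\to0$, it applies to every $\delta>0$, and
we let $\delta\downarrow0$.
\end{proof}

\subsection{The lower bound}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. The second finite-sample inequality is as follows.

\begin{lemma}\label{lem.low}
Let $0<c\le1$, and let $v_1,\dots,v_N\in\M$ satisfy $\Delta(v_j,v_k)\ge2$
for $j\ne k$. For every estimator $\tilde f$ there is an $f\in\Lambda$ with
\[
\Pp_f\bigl(\|\tilde f-f\|_\infty<ca\bigr)\le\prod_{j=1}^N\Phi(s_j),
\qquad s_j=c\sqrt{I(v_j)} .
\]
\end{lemma}

\begin{proof}
The sets $U_j=\{K_{v_j}>0\}$ are disjoint. For $\theta\in\{-1,1\}^N$ let
$f_\theta=ca\sum_j\theta_jK_{v_j}$. If $x\in U_j$ and $x'\in U_k$ with
$j\ne k$, then
\[
|f_\theta(x)-f_\theta(x')|
\le a\bigl(2-\Delta(x,v_j)-\Delta(x',v_k)\bigr)\le a\,\Delta(x,x').
\]
For any other pair $x,x'$ at most one $K_{v_j}$ contributes, and it is
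$1$-Lipschitz for $\Delta$. Hence $f_\theta\in\Lambda$.

Let $\Pp_0$ be the law of the data when $f=0$. Under $\Pp_0$ the variables
$\eta_j=ca\sigma^{-2}\sum_iK_{v_j}(x_i)y_i$ are independent, with laws
$N(0,s_j^2)$, and
\[
\frac{d\Pp_{f_\theta}}{d\Pp_0}=\prod_je^{\theta_j\eta_j-s_j^2/2}
\le\prod_je^{|\eta_j|-s_j^2/2}.
\]
Distinct $f_\theta$ differ by $2ca$ at some $v_j$, so the events
$S_\theta=\{\|\tilde f-f_\theta\|_\infty<ca\}$ are disjoint. Therefore
\[
\sum_\theta\Pp_{f_\theta}(S_\theta)
\le\prod_j\E_0\,e^{|\eta_j|-s_j^2/2}
=\prod_j2\int_0^\infty\varphi(u-s_j)\,du=2^N\prod_j\Phi(s_j).
\]
The smallest of the $2^N$ terms on the left satisfies the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Fix $0<c<1$ and let $G=\{z:I(z)\le2\ell/c\}$. Lemma \ref{lem.geo}(i) and
Markov's inequality give $\mu(G)\ge1-c-o(1)$. By Lemma \ref{lem.geo}(ii)
with $r=2^{1/\beta}h$, the set $G$ contains $N=e^{(1+o(1))\ell}$ points at
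mutual $\Delta$-distance at least $2$. For these points
$s_j\le s:=\sqrt{2c\ell}$, and
\[
1-\Phi(s)\ge\varphi(s+1)=e^{-(c+o(1))\ell}.
\]
The product in Lemma \ref{lem.low} is thus at most
\[
\Phi(s)^N\le e^{-N(1-\Phi(s))}
\le\exp\bigl(-e^{(1-c+o(1))\ell}\bigr)\longrightarrow0 .
\]
Since $w$ is non-negative and non-decreasing,
$r_n(w,\beta,L)\ge(1-o(1))\,w(cC_0)$. Letting $c\uparrow1$ proves the first
assertion. The second follows from it and Theorem \ref{thm.upper}.
\end{proof}

\appendix

\section{Background on Designs}\label{app}

We check that evenly spread designs satisfy \eqref{design}. Suppose that,
for some $\tau=\tau_n\to0$, the manifold is partitioned into Borel sets of
$\rho$-diameter at most $\tau h$, and that each part $P$ contains at least
$(1-\tau)n\mu(P)$ design points. The function $K_z^2$ oscillates by at most
$2\tau^\beta$ on each part. For large $n$, the parts on which it is not
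identically zero lie in $B_z(2h)$. Hence
\begin{align*}
\frac1n\sum_iK_z(x_i)^2&\ge(1-\tau)\sum_P\mu(P)\inf_PK_z^2\\
&\ge(1-\tau)\Bigl(\int K_z^2\,d\mu-2\tau^\beta\mu(B_z(2h))\Bigr).
\end{align*}
Both $\int K_z^2\,d\mu$ and $\mu(B_z(2h))$ are of exact order $h^d$,
uniformly in $z$, so \eqref{design} follows.

Since $n^{-1/d}=o(h)$, this covers any design with one point in each of $n$
parts of asymptotically equal volume and diameter $O(n^{-1/d})$, such as a
regular grid on a circle or a flat torus. On an arbitrary $\M$, take as
parts the Voronoi cells of a maximal $(h/\ell)$-separated set. Each has
diameter at most $2h/\ell$ and contains a ball of radius $h/(3\ell)$, so
$\min_Pn\mu(P)\to\infty$. Placing $\lfloor n\mu(P)\rfloor$ points in each
$P$, and the remaining points anywhere, gives a design that satisfies
\eqref{design}.

\end{document}
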